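# Removing distributional uncertainty under random, dense distributional shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random perturbation model, each of $K$ source distributions randomly reweights $m$ equally likely bins of an unknown target distribution. Existing methods average the resulting errors, and their excess risk stays of order $1/m$ however large the sample size $n$ per source. We ask whether this floor is necessary. First, we suppose that the bins are unknown intervals of an observed score. We show that, without any target data, the minimax risk is of exact order
$$
\frac1m\Big(\frac{\log (n/m)}{n/m}\Big)^{(K-1)/2}+\frac1n .
$$
Thus two shifted datasets break the floor, and four give the rate of unshifted data. Then, we obtain root-$n$ estimation for bins of unknown shape in any dimension. Finally, we show that when the bins have unequal probabilities, nonlinear pooling can still reduce the variance of optimal dataset weighting by a factor of order $K$.

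## 1 Introduction

Data rarely come from the population of interest. For example, we might have several income surveys, each of which over- and under-represents many small groups for reasons that nobody recorded. Collecting more responses does not make such a survey more representative.

Jeong and Rothenhäusler (2024) model this situation by splitting the target distribution into $m$ bins of equal probability, which each source multiplies by random weights. They prove a distributional central limit theorem (CLT) and use it to find the best dataset weights for empirical risk minimization (ERM). In their regime $n/m\to\infty$, the resulting excess risk is of order $1/m$. A larger sample does not lower it, and additional sources improve only the constant.

This CLT sees a dataset through averages of fixed test functions, but the datasets contain more information. Within a bin, the odds that an observation came from one source rather than another are constant. Between bins, they jump. The disagreement between sources therefore reveals where the perturbation acts. In this paper, we ask how much distributional uncertainty remains once this information is used.

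### 1.1 Summary of contributions

First, we consider bins that are ordered along an observed score. Our estimator sorts the pooled data, cuts them where the mix of sources changes, and gives every segment the same mass. Theorems 1 and 2 show that it attains the following minimax rates for $K\ge2$.

| Number of sources | Weighted ERM | Minimax risk |
|---|---|---|
| $K=1$ | $1/m$ | $1/m$ |
| $K=2$ | $1/m$ | $\sqrt{\log(n/m)/(mn)}$ |
| $K=3$ | $1/m$ | $\log(n/m)/n$ |
| $K\ge4$ | $1/m$ | $1/n$ |

The logarithms are necessary. The rates hold as soon as $n/m$ exceeds a constant, including cases where the number of undetectable bin boundaries diverges.

Next, we drop the ordering and let the bins be unknown members of a Vapnik–Chervonenkis (VC) class. Two sources and a sample size polynomial in $m$ give root-$n$ accuracy (Theorem 3). Finally, we drop the equal bin probabilities and extend the distributional CLT to nonlinear pooling rules (Theorem 4).

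Section 2 describes the model. Section 3 treats ordered bins and Section 4 general bins. Section 5 discusses limitations. All proofs are in the Appendix.

### 1.2 Related work

The random perturbation model is due to Jeong and Rothenhäusler (2022), and their 2024 paper is the closest work to ours. Bansak et al. (2024) use the model for prediction over time. Jin and Rothenhäusler (2026) derive variance-optimal pooling with regression adjustment, and Zhang and Rothenhäusler (2026) derive optimal linear adjustments from target summaries. These procedures all retain a variance term of order $1/m$. The last two papers take $n$ proportional to $m$, where our rates are also of order $1/m$.

Recovering a distribution from several biased samples is a classical problem. Vardi (1985) assumes known biasing functions, and Gilbert et al. (1999) allow a finite-dimensional unknown parameter. Here, the biasing functions have a growing number of unknown levels and unknown discontinuities. Our estimators can be viewed as post-stratification (Holt and Smith, 1979) with strata learned from the source labels.

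Several of our tools are borrowed. We locate boundaries by moving sums (Eichinger and Kirch, 2018); see Verzelen et al. (2020) for the limits of change-point detection. Our task differs from detection because we must show that the errors from missed boundaries cancel. The scale $\sqrt{\log n/n}$ in Bayes testing goes back to Rubin and Sethuraman (1965). Our reduction to ranks uses Ramsey's theorem as in Moran et al. (1985); see Yu and Chow (1991) for a related statistical reduction. Weighting by a source classifier is standard under covariate shift (Bickel et al., 2007), and the optimal rule in Theorem 4 is a scale estimator of the type introduced by Pitman (1939).

## 2 Distributional Uncertainty

Let $\mathbb P^0$ be the target distribution of an observation $D$. Let $B_1,\dots,B_m$, with $m\ge2$, be an unknown partition of the sample space with $\mathbb P^0(B_j)=1/m$. The data arise in two steps.

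1. Draw i.i.d. vectors $W_j=(W_j^1,\dots,W_j^K)$, put $S_k=\sum_jW_j^k$, and define $d\mathbb P^k/d\mathbb P^0=mW_j^k/S_k$ on $B_j$.
2. Given the weights, draw independent i.i.d. samples of size $n$ from $\mathbb P^1,\dots,\mathbb P^K$.

Jeong and Rothenhäusler (2024) write $D=h(U)$ with $U$ uniform and bin $U$. The above is their model whenever $D$ determines the bin of $U$, for instance when $h$ is injective.

**Assumption 1.** The vector $W_1$ takes values in $[a,b]^K$, where $0<a<b$, and has a bounded Lebesgue density $f$.

The sources may be correlated, and our estimators do not use $f$.

**Notation.** We write $\mathbb E^0$ for expectation under $\mathbb P^0$, and $P$, $E$ for probability and expectation over both steps. Put
$$
N=Kn,\qquad r=\frac nm,\qquad \epsilon=\sqrt{\frac{\log r}{r}},\qquad \mathcal R_K=\frac{\epsilon^{K-1}}{m}+\frac1n .
$$
The *label* of an observation from source $k$ is the $k$-th unit vector of $\mathbb R^K$. Let $\pi(D)$ be the probability vector proportional to $(d\mathbb P^k/d\mathbb P^0(D))_k$, and let $\pi_j$ be its value on $B_j$. Let $\mu=E[W_1]$, $\tilde W=(W_1^k/\mu_k)_k$ and $\Sigma^W=\operatorname{Cov}(\tilde W)$. For a function $\phi$, write $\bar\phi_j=\mathbb E^0[\phi\mid B_j]$. Positive constants $c,C,r_0$ depend only on $K$, the law of $W_1$ and fixed tuning constants. They may change from line to line.

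**Remark 1 (Two sources identify the target).** The ratio $d\mathbb P^2/d\mathbb P^1$ is constant on each bin and almost surely takes $m$ distinct values. Its level sets are therefore the bins, and
$$
\mathbb P^0=\frac1m\sum_{j=1}^m\mathbb P^1(\,\cdot\mid B_j).
$$
With finite samples, bins with similar ratios cannot be told apart. The next section quantifies the cost.

## 3 Out-of-distribution generalization with ordered bins

Suppose there is a known real-valued score $T(D)$ whose distribution function $F$ under $\mathbb P^0$ is continuous and unknown. Put $U=F(T(D))$. We call the bins *ordered* if $B_j=\{U\in I_j\}$, where $I_j=((j-1)/m,j/m]$. For real-valued data, this is the model with $h=F^{-1}$. The score may involve the outcome, so the shift need not be a covariate shift.

Choose an integer $\ell$ and put $\eta=\sqrt{C_0\log\ell}$. The estimator is defined as follows.

1. Sort the pooled observations by score as $D_{(1)},\dots,D_{(N)}$, with labels $z_1,\dots,z_N$. Read indices modulo $N$.
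2. Compute $M(t)=\sum_{i=t+1}^{t+\ell}z_i-\sum_{i=t-\ell+1}^{t}z_i$.
3. Cut after position $t$ if $\|M(t)\|>2\eta\sqrt\ell$ and $t$ is the first maximizer of $\|M\|$ among $t-2\ell,\dots,t+2\ell$.
4. The $\hat m$ cuts divide the circle into $\hat m$ segments. Give each segment mass $1/\hat m$, spread evenly over its observations. If $\hat m=0$, weight all observations equally.

Let $\hat{\mathbb E}^{\rm seg}$ denote expectation under this distribution. For a function $\phi$, put $\psi(u)=\mathbb E^0[\phi\mid U=u]$. Let $\omega_j$ be the essential supremum minus the essential infimum of $\psi$ on $I_j$, and let $\omega=m^{-1}\sum_j\omega_j$.

**Theorem 1 (Out-of-distribution error of segmentation).** *Let $K\ge2$, let Assumption 1 hold, and let the bins be ordered. Fix $c_0>0$ and a sufficiently large $C_0$, and let $c_0r\le\ell\le ar/(4b)$. Then, for $r\ge r_0$ and every measurable $\phi$ with $|\phi|\le1$,*
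$$
E\big(\hat{\mathbb E}^{\rm seg}[\phi]-\mathbb E^0[\phi]\big)^2\le C\big(\mathcal R_K+\omega^2\gamma^2\big),
$$
*where $\gamma=\epsilon$ if $K=2$ and $\gamma=\epsilon^2\log r$ if $K\ge3$.*

**Remark 2 (The second term).** We have $\omega^2\gamma^2=O(\mathcal R_K)$ whenever $\omega^2=O(1/m)$. This covers $\psi$ of bounded variation and $\psi$ that are Hölder of order $1/2$. No regularity is needed if $K\ge3$ and $r\ge m\log^4r$, or if $K=2$ and $r\ge m^2\log r$.

**Remark 3 (Empirical risk minimization).** Let the loss $\mathcal L(\cdot,D)$ be differentiable and $\lambda$-strongly convex on $\mathbb R^p$. Let $\theta^0$ and $\hat\theta$ minimize $\mathbb E^0[\mathcal L]$ and $\hat{\mathbb E}^{\rm seg}[\mathcal L]$. Then
$$
\|\hat\theta-\theta^0\|\le\lambda^{-1}\big\|\hat{\mathbb E}^{\rm seg}[\partial_\theta\mathcal L(\theta^0,D)]\big\| .
$$
If $\partial_\theta\mathcal L(\theta^0,\cdot)$ is bounded and the target risk has a Lipschitz gradient, Theorem 1 applied to each coordinate bounds the expected excess risk.

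We now show that $\mathcal R_K$ cannot be improved. Let $D=(X,Y)\in\mathbb R\times\{0,1\}$, $T(D)=X$ and $\theta^0=\mathbb E^0[Y]$, so that $(\hat\theta-\theta^0)^2$ is the excess risk under squared loss. Let $\mathcal M_m$ contain all models with between $m$ and $2m$ ordered bins in which $u\mapsto\mathbb E^0[Y\mid U=u]$ is monotone.

**Theorem 2 (Minimax rate).** *Let $K\ge1$ and let Assumption 1 hold, with $b>2a$ and $f$ bounded away from zero on $[a,b]^K$. For all $m\ge2$ and $n\ge r_0m$,*
$$
c\,\mathcal R_K\le\inf_{\hat\theta}\sup_{\mathcal M_m}E(\hat\theta-\theta^0)^2\le C\,\mathcal R_K .
$$
*The infimum is over all estimators based on the source data, including those that know $f$.*

The exponent has a simple explanation. The vectors $\pi_j$ vary in $K-1$ dimensions, and a jump between them cannot be reliably declared unless it is at least of order $\epsilon$. A fraction of order $\epsilon^{K-1}$ of the boundaries is therefore missed, and the same fraction of the distributional variance survives.

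**Remark 4 (Some information about the bins is needed).** If only $Y$ is observed, the minimax risk is at least $c/m$ for every $n$; see the end of Appendix B. Weighted ERM is then rate-optimal.

With four sources, the limit law contains only sampling uncertainty.

**Corollary 1 (Root-$n$ CLT).** *In Theorem 1, let $K\ge4$, fix $\mathbb P^0$ and $\phi$ with $\omega^2=O(1/m)$, and let $m\to\infty$ and $n/m\to\infty$. Then*
$$
\sqrt n\big(\hat{\mathbb E}^{\rm seg}[\phi]-\mathbb E^0[\phi]\big)\xrightarrow{d}\mathcal N\Big(0,\;E\Big[\frac1{\sum_k\tilde W^k}\Big]\,\mathbb E^0\big[\operatorname{Var}_{\mathbb P^0}(\phi\mid T)\big]\Big).
$$

## 4 Out-of-distribution generalization with general bins

### 4.1 Bins of unknown shape

Suppose only that the bins belong to a known class $\mathcal B$ of VC dimension $v\ge1$, and that an upper bound $\bar m\ge m$ is known. For example, the leaves of an unknown decision tree on $\mathbb R^p$ are boxes, for which $v=2p$.

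We fit the source labels by least squares. Call a partition of the pooled sample *admissible* if each group is the intersection of the sample with a set in $\mathcal B$. Let $\mathrm{RSS}(q)$ be the smallest within-group sum of squares of the labels over admissible partitions with at most $q$ groups, and $\infty$ if there is none. Put $\Lambda=C_0v\bar m\log n$, and let $\hat m$ be the smallest $q$ with
$$
\mathrm{RSS}(q)\le \mathrm{RSS}(\bar m)+\Lambda .
$$
Let $\hat{\mathbb E}^{\rm fit}$ give equal mass to the groups of a measurably chosen partition attaining $\mathrm{RSS}(\hat m)$.

**Theorem 3 (Unknown bins in any dimension).** *Let $K\ge2$, let Assumption 1 hold, and let $C_0$ be sufficiently large. For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, for each $\phi$ with $|\phi|\le1$, with probability at least $1-\alpha$,*
$$
\big|\hat{\mathbb E}^{\rm fit}[\phi]-\mathbb E^0[\phi]\big|\le C_\alpha\Big(\frac1{\sqrt n}+\frac{v\,\bar m\,m^{4/(K-1)}\log n}{n}\Big).
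$$

### 4.2 Bins of unequal probability

Now let $p_j=\mathbb P^0(B_j)$ be unknown, with $\max_jp_j=O(1/m)$, and let $d\mathbb P^k/d\mathbb P^0=W_j^k/\sum_ip_iW_i^k$ on $B_j$. Giving the groups equal mass is no longer valid, but the source probabilities remain useful.

Let $\hat\pi_i$ be a vector of fitted source probabilities for the $i$-th pooled observation $D_i$. Let $g$ be a Lipschitz function on the simplex, extended by $g(tw)=tg(w)$ for $t>0$, with $E[g(\tilde W)]>0$. Define
$$
\hat{\mathbb E}^{g}[\phi]=\frac{\sum_ig(\hat\pi_i)\phi(D_i)}{\sum_ig(\hat\pi_i)},\qquad s_m^2=\sum_jp_j^2\big(\bar\phi_j-\mathbb E^0[\phi]\big)^2 .
$$

**Theorem 4 (Nonlinear distributional CLT).** *Let Assumption 1 hold, $m\to\infty$, $n/m\to\infty$, $|\phi|\le1$ and $\liminf ms_m^2>0$. Suppose that $N^{-1}\sum_i\|\hat\pi_i-\pi(D_i)\|^2=o_P(1/m)$. The group means of the labels in Section 4.1 satisfy this if $v\bar m m\log n=o(n)$. Then*
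$$
\frac{\hat{\mathbb E}^{g}[\phi]-\mathbb E^0[\phi]}{s_m}\xrightarrow{d}\mathcal N\big(0,\Sigma(g)\big),\qquad \Sigma(g)=\frac{\operatorname{Var}(g(\tilde W))}{E[g(\tilde W)]^2}.
$$
*Moreover, with $R=\sum_k\tilde W^k$ and $\Theta=\tilde W/R$,*
$$
\inf_g\Sigma(g)=\Big(E\Big[\frac{E[R\mid\Theta]^2}{E[R^2\mid\Theta]}\Big]\Big)^{-1}-1 .
$$

**Remark 5 (Comparison with weighted ERM).** A linear rule $g(w)=\beta^\top w$ with $\sum_k\beta_k=1$ gives $\Sigma(g)=\beta^\top\Sigma^W\beta$, the variance factor of weighted ERM. If the weights are independent and uniform on $[a,b]$, the best linear rule and the rule $g(w)=\max_kw_k$ give, respectively,
$$
\frac{(b-a)^2}{3K(a+b)^2}\qquad\text{and}\qquad\frac{K(b-a)^2}{(K+2)(a+Kb)^2}.
$$
The first is of order $1/K$ and the second of order $1/K^2$.

## 5 Discussion

The distributional CLT describes the error of weighted averages, but it does not determine the best attainable error. With ordered bins of equal probability, four sources give the parametric rate. When nothing about the bins is observed, the $1/m$ floor is real.

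The removal of the floor depends on the equal bin probabilities in the construction. If the bins are regarded only as a device for obtaining the CLT, as Jin and Rothenhäusler (2026) suggest, our results show that optimality claims need assumptions beyond that CLT. By Theorem 4, this remains true for unequal bins.

We have not evaluated the procedures on real data. Theorem 1 requires $m$ to be known up to a constant factor. We do not claim that the power of $m$ in Theorem 3 is sharp, that its estimator can be computed efficiently, or that the infimum in Theorem 4 is a bound for all estimators.

# Appendix

## A Proof of Theorem 1

Put $\kappa=\min(K-1,3)$ and $\rho=\epsilon^\kappa$. Since $\epsilon^3\le C/r$, we have $\rho/m\le C\mathcal R_K$. By enlarging $r_0$, we may take $\rho$ smaller than any given constant. Bin indices are read modulo $m$.

Let $p_{jk}=\mathbb P^k(B_j)\in[a/(bm),b/(am)]$. Let $N_{jk}$ count the source-$k$ observations in bin $j$, and put $N_j=\sum_kN_{jk}$. Standard binomial moment bounds give
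$$
E[(N_j/r)^4]\le C,\qquad E\big[(r/N_j)^2\,1\{N_j>0\}\big]\le C. \tag{1}
$$
The *word* of a bin is its sequence of labels in sorted order. Let $\zeta_j$ consist of $W_j$, $(p_{jk})_k$ and the word of bin $j$. By symmetry, $\zeta=(\zeta_1,\dots,\zeta_m)$ is exchangeable.

All sources have the same conditional law on each bin. This has two consequences.

- Given the weights and counts, the words are independent, uniformly random arrangements.
- Given $\zeta$, the observations in bin $j$ are a sorted i.i.d. sample from $\mathbb P^0(\cdot\mid B_j)$, independently across bins.

### A.1 Auxiliary lemmas for Theorem 1

Define $\Delta_{ij}=\max_k|\log(W_i^k/W_i^1)-\log(W_j^k/W_j^1)|$.

**Lemma 1.** *For $i\ne j$ and $t>0$, $P(\Delta_{ij}\le t)\le Ct^{K-1}$ and $\|\pi_i-\pi_j\|\ge c\Delta_{ij}$.*

*Proof.* Fix $W_j$ and $W_i^1$. The event confines each other coordinate of $W_i$ to an interval of length at most $2bt$. Integrating the bounded density gives the first claim. For the second, the normalizations $S_k$ cancel, so $\Delta_{ij}=\max_k|\log(\pi_{ik}/\pi_{i1})-\log(\pi_{jk}/\pi_{j1})|$. All entries of $\pi_i$ and $\pi_j$ are bounded away from zero. ∎

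Call bin $j$ *regular* if $4\ell\le N_j\le2Kbr/a$ and every run $J$ of at most $\ell$ consecutive positions in it satisfies
$$
\Big\|\sum_{i\in J}(z_i-\pi_j)\Big\|\le\eta\sqrt{|J|/2}.
$$
*Boundary $j$* separates bins $j$ and $j+1$, at position $\tau_j=N_1+\dots+N_j$. Call it *good* if both bins are regular and $\Delta_{j,j+1}\ge C_1\epsilon$, and *bad* otherwise. By Lemma 1, we can choose $C_1$ so that every good boundary has $\|\pi_{j+1}-\pi_j\|\ge8\eta/\sqrt\ell$.

**Lemma 2.** *Given the weights, any $s$ specified bins are all irregular with probability at most $r^{-8s}$. Any $s$ specified boundaries, no two of which touch the same bin, are all bad with probability at most $(C\rho)^s$.*

*Proof.* Let $\bar z_j$ be the mean label in bin $j$. Consider the conditions

(i) $|N_{jk}-np_{jk}|\le C_2\sqrt{r\log r}$ for all $k$;

(ii) $\|\sum_{i\in J}(z_i-\bar z_j)\|\le C_2\sqrt{|J|\log r}$ for all runs $J$ in bin $j$.

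For large $r$, (i) gives the required bounds on $N_j$, and also $\|\bar z_j-\pi_j\|\le C\epsilon$. For $|J|\le\ell$ we have $|J|\epsilon\le\sqrt{|J|\log r}$. Thus (i) and (ii) imply regularity once $C_0$ is large relative to $C_2$.

For any real numbers $t_{jk}$, the multinomial counts satisfy
$$
E\Big[e^{\sum t_{jk}N_{jk}}\,\Big|\,W\Big]\le\exp\Big(\sum_{j,k} np_{jk}(e^{t_{jk}}-1)\Big).
$$
Specify $s_1$ bins, with one source and one sign for each. Chernoff's bound with $t_{jk}\in\{0,\pm\epsilon\}$ shows that (i) fails in all these ways with probability at most $r^{-(C_2-b/a)s_1}$.

By Hoeffding (1963), a sum of $q$ draws without replacement from numbers in $[0,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/q}$. Hence, given the counts, bins satisfying (i) violate (ii) independently, each with probability at most $Cr^{2-2C_2^2/K}$. Summing over the ways in which each bin can fail gives the bound
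$$
\big(2Kr^{-(C_2-b/a)}+Cr^{2-2C_2^2/K}\big)^s\le r^{-8s}
$$
for large $C_2$.

For the second claim, the variables $\Delta_{j,j+1}$ of the specified boundaries are independent. Lemma 1 and the first claim give the bound $(C\epsilon^{K-1}+2r^{-8})^s$. ∎

Put $\delta_j=\min\{1,\epsilon^2/\Delta_{j,j+1}^2\}$.

**Lemma 3.** *If bin $j$ is regular, there is no cut in $[\tau_{j-1}+\ell,\tau_j-\ell]$. If boundary $j$ is good, exactly one cut $t$ has $|t-\tau_j|<\ell$, and it satisfies $|t-\tau_j|\le C\ell\delta_j$.*

*Proof.* In the first case, both windows of $M(t)$ lie in the bin, so $\|M(t)\|\le2\eta\sqrt\ell$.

In the second case, put $d=\pi_{j+1}-\pi_j$ and $s=|t-\tau_j|$. For $s\le3\ell$, the windows lie in bins $j$ and $j+1$. On any run $J$ in these bins with $|J|\le\ell$, the centered labels sum to a vector of norm at most $\eta\sqrt{|J|}$. Therefore
$$
M(t)=(\ell-s)_+d+\xi(t),\qquad\|\xi(t)\|\le2\eta\sqrt\ell,
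$$
and $\|\xi(t)-\xi(\tau_j)\|\le4\eta\sqrt s$ for $s\le\ell$.

Now $\|M(\tau_j)\|\ge6\eta\sqrt\ell$, while no position with $\ell\le s\le3\ell$ exceeds the threshold. So the first maximizer $t$ over $s<\ell$ is the unique cut in that range. With $y=M(t)/\|M(t)\|$,
$$
(\ell-s)\langle y,d\rangle\ge\|M(\tau_j)\|-2\eta\sqrt\ell\ge\ell\|d\|-4\eta\sqrt\ell\ge\ell\|d\|/2 .
$$
Consequently $0\le\langle y,M(t)-M(\tau_j)\rangle\le-s\|d\|/2+4\eta\sqrt s$. This gives $s\le64\eta^2/\|d\|^2\le C\ell\epsilon^2/\Delta_{j,j+1}^2$. ∎

### A.2 Proof of Theorem 1

Center $\phi$ so that $\mathbb E^0[\phi]=0$. Then $|\phi|\le2$ and $\sum_j\bar\phi_j=0$. Let $w_i$ be the reciprocal of the length of the segment containing position $i$, with $w_i=0$ if $\hat m=0$. Cuts are more than $2\ell$ apart, so $w_i\le1/(2\ell)$. Write $i\in j$ if position $i$ lies in bin $j$, and put $A_j=\sum_{i\in j}w_i$. Then $\hat m=\sum_jA_j$ and
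$$
\hat m\,\hat{\mathbb E}^{\rm seg}[\phi]=Z_1+Z_2+Z_3,
$$
where
$$
Z_1=\sum_j\bar\phi_j(A_j-1),\qquad
Z_2=\sum_j\sum_{i\in j}\Big(w_i-\frac1{N_j}\Big)\big(\phi(D_{(i)})-\bar\phi_j\big),\qquad
Z_3=\sum_j\sum_{i\in j}\frac{\phi(D_{(i)})-\bar\phi_j}{N_j}.
$$

**Error within one bin.** Let $e_j=\sum_{i\in j}|w_i-1/N_j|$, with $e_j=1$ for an empty bin. Then $|A_j-1|\le e_j\le1+N_j/\ell$. We claim that
$$
e_j\le C(\delta_{j-1}+\delta_j)+H_j,\qquad H_j=(1+N_j/\ell)\,1\{\text{bin }j-1,\ j\text{ or }j+1\text{ is irregular}\}. \tag{2}
$$
If both boundaries of bin $j$ are good, Lemma 3 gives a segment that differs from the bin in $x\le C\ell(\delta_{j-1}+\delta_j)$ positions. The positions of the bin inside and outside this segment each contribute at most $x/(2\ell)$ to $e_j$ in total. If the three bins are regular but one of the two boundaries is bad, then $\delta_{j-1}+\delta_j\ge c$ and $e_j\le C$. The remaining case is covered by $H_j$. This proves (2).

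Lemma 1 gives $P(\delta_j>x)\le\min\{1,C(\epsilon^2/x)^{\kappa/2}\}$. Integrating, $E\delta_j^2\le C\rho$ and $E\delta_j\le C\gamma$. By (1), Lemma 2 and Cauchy–Schwarz, $EH_j^2\le Cr^{-4}$. Two variables $\delta_i,\delta_j$ are independent unless their boundaries touch the same bin. Hence
$$
Ee_j^2\le C\rho,\qquad Ee_j^4\le C,\qquad E\Big(\sum_j\omega_je_j\Big)^2\le C\big(m\rho+m^2\omega^2\gamma^2\big). \tag{3}
$$

**Cancellation in $Z_1$.** Let $R_j$ be the smallest $L\ge1$ such that both $\{j-L-1,\dots,j-2\}$ and $\{j+1,\dots,j+L\}$ contain a good boundary. Put $R_j=m$ if no boundary is good. Applying Lemma 2 to every second boundary gives
$$
P(R_j=L)\le2(C\rho)^{(L-1)/2},\qquad1\le L\le m .
$$
Let $u_{jL}=(A_j-1)1\{R_j=L\}$. By (3) and Cauchy–Schwarz,
$$
Eu_{jL}^2\le v_L:=C\min\{\rho,(C\rho)^{(L-1)/4}\}.
$$

Suppose $2L+3\le m$. On $\{R_j=L\}$, the cuts at the two good boundaries enclose bin $j$. Whether a position is a cut depends only on labels within distance $3\ell$, and bins touching a good boundary have at least $4\ell$ positions. Therefore $u_{jL}$ is a function of $(\zeta_{j-L-1},\dots,\zeta_{j+L+1})$, and it is the same function for every $j$.

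By exchangeability, $E[u_{iL}u_{jL}]$ takes a single value $c_L$ over all pairs whose index windows are disjoint, and $|c_L|\le v_L$. If there is no such pair, in particular if $2L+3>m$, put $c_L=0$. At most $CLm$ pairs have overlapping windows. Since $\sum_j\bar\phi_j=0$,
$$
E\Big(\sum_j\bar\phi_ju_{jL}\Big)^2=\sum_{i,j}\bar\phi_i\bar\phi_j\big(E[u_{iL}u_{jL}]-c_L\big)\le CLm\,v_L .
$$
Minkowski's inequality now yields
$$
(EZ_1^2)^{1/2}\le C\sqrt m\sum_{L\ge1}\sqrt{Lv_L}\le C\sqrt{m\rho}. \tag{4}
$$

**The terms $Z_2$ and $Z_3$.** Condition on $\zeta$, which determines all $w_i$. The contributions of different bins to $Z_2$ are independent. The $j$-th is bounded by $4e_j$, and its conditional mean is at most $\omega_je_j$ in absolute value. The contributions to $Z_3$ are independent and centered, with variance at most $4/N_j$ for nonempty bins. By (1) and (3),
$$
EZ_2^2\le C\big(m\rho+m^2\omega^2\gamma^2\big),\qquad EZ_3^2\le Cm/r. \tag{5}
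$$

**The normalization.** Distinct good boundaries produce distinct cuts. If $\hat m<m/2$, more than $m/2$ boundaries are bad. A proper three-coloring of the cycle then gives $s=\lceil m/6\rceil$ bad boundaries, no two touching the same bin. By Lemma 2 and the smallness of $\rho$,
$$
P(\hat m<m/2)\le2^m(C\rho)^s\le(64C\rho)^s\le C'\rho/m .
$$
Combining this with (4) and (5),
$$
E\big(\hat{\mathbb E}^{\rm seg}[\phi]\big)^2\le\frac{4E(Z_1+Z_2+Z_3)^2}{m^2}+4P(\hat m<m/2)\le C\Big(\frac\rho m+\omega^2\gamma^2+\frac1n\Big).\qquad∎
$$

### A.3 Proof of Corollary 1

By (3), $E|\hat m/m-1|\le C\sqrt\rho\to0$. By (4) and (5),
$$
nm^{-2}E(Z_1+Z_2)^2=O(r\epsilon^3+r\gamma^2)\to0 .
$$
Given $\zeta$, $\sqrt nZ_3/m$ is a sum of $m$ independent centered terms with total variance
$$
\frac1m\sum_j\operatorname{Var}_{\mathbb P^0}(\phi\mid B_j)\,\frac{r}{N_j}1\{N_j>0\}.
$$
The factor $r1\{N_j>0\}/N_j$ differs from $(\sum_kW_j^k/\mu_k)^{-1}$ by $o_P(1)$. By (1), the difference also tends to zero in $L^1$, uniformly in $j$ by exchangeability. Moreover, $m^{-1}\sum_j\operatorname{Var}_{\mathbb P^0}(\phi\mid B_j)\to\mathbb E^0[\operatorname{Var}_{\mathbb P^0}(\phi\mid T)]$. By Chebyshev's inequality, the total variance converges in probability to the stated limit. By (1), the fourth moments of the $m$ terms sum to $O(1/m)$. Lyapunov's theorem, applied conditionally, completes the proof. ∎

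## B Proof of Theorem 2

For $K\ge2$, the upper bound is Theorem 1 with $\ell=\lfloor an/(8bm)\rfloor$, since monotonicity gives $\omega\le1/m$. For $K=1$, use the sample mean. Its conditional bias $\sum_j(\bar\phi_j-\theta^0)(W_j-\mu)/S_1$ has mean square at most $C/m$.

Taking $Y$ independent of $X$ gives the Bernoulli lower bound $c/n$. It remains to prove the lower bound $c\epsilon^{K-1}/m$.

**The prior.** Let $d=\lceil m/2\rceil$, let $\sigma_1,\dots,\sigma_d\in\{0,1\}$ be independent fair coins, and put $J=d+\sum_i\sigma_i$. Use $J+d\in[m,2m]$ bins, and set
$$
\theta^0=\frac J{J+d},\qquad Y=1\{U\le\theta^0\}.
$$
Group the bins into $2d$ consecutive *blocks*. Block $i\le d$ has $1+\sigma_i$ bins, and every later block has one. Thus $Y=1$ exactly on the first $d$ blocks.

**Reduction to ranks.** Fix an estimator $\hat\theta$, without loss of generality with values in $[0,1]$, and fix $\delta>0$. The *pattern* $\varpi$ of the data consists of the ranks of the $N$ values of $X$ together with the values of $Y$. For integers $t_1<\dots<t_N$, let $G(t,\varpi)$ be the mean of $\hat\theta$ when the pattern is $\varpi$ and the sorted values of $X$ are independent and uniform on the intervals $[t_i,t_i+1)$.

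Ramsey's theorem states that every finite coloring of the $N$-element subsets of $\mathbb N$ is constant on the $N$-element subsets of some infinite set. Color $t$ by $(\lfloor G(t,\varpi)/\delta\rfloor)_\varpi$. We obtain integers $h_0<h_1<\cdots$ and a function $G_0$ with $|G(t,\varpi)-G_0(\varpi)|\le\delta$ whenever all $t_i$ are among these integers.

Let $Q$ be a multiple of $(2m)!$ and define
$$
X=h_{\lfloor QU\rfloor}+QU-\lfloor QU\rfloor .
$$
This is strictly increasing in $U$, so the model belongs to $\mathcal M_m$. Given the coins, the weights and the integer parts $\lfloor QU\rfloor$, the fractional parts are independent and uniform. The integer parts are distinct except with probability $CN^2/Q$, and they then fix $\varpi$. By Jensen's inequality,
$$
E(\hat\theta-\theta^0)^2\ge E\big(G_0(\varpi)-\theta^0\big)^2-C\delta-CN^2/Q .
$$
The law of $(\varpi,\theta^0)$ does not depend on $Q$ or on the $h_i$. Letting $Q\to\infty$ and $\delta\to0$, the minimax risk is at least $E\operatorname{Var}(\theta^0\mid\varpi)$.

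**Reduction to one block.** Let $\mathcal O$ record, for each block $i$, its word and the sum $V_i$ of its weight vectors. This determines $\varpi$ up to the numbering of observations within sources, which is independent randomness. So it suffices to bound $E\operatorname{Var}(\theta^0\mid\mathcal O)$ from below.

Given the coins, the joint density of the weights and the words of all bins is
$$
\prod_k\frac{n!}{S_k^{\,n}}\;\prod_j\frac{f(W_j)\prod_k(W_j^k)^{N_{jk}}}{N_j!},
$$
on the set where each source has $n$ observations. The first factor and this constraint depend only on $\mathcal O$, and the rest factorizes over blocks. Hence the coins are independent given $\mathcal O$. The derivative of $J/(J+d)$ is at least $1/(9d)$ on $[d,2d]$, so
$$
E\operatorname{Var}(\theta^0\mid\mathcal O)\ge\frac1{81d^2}\sum_{i=1}^dE\operatorname{Var}(\sigma_i\mid\mathcal O). \tag{6}
$$

**One bin or two.** Fix $i\le d$ and write $V=V_i$. We split block $i$ into two parts.

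- If $\sigma_i=1$, the parts are its two bins. If the first has weight vector $W$, put $\alpha_k=W^k/V^k$.
- If $\sigma_i=0$, draw an independent $\alpha_1$ uniformly from $\mathcal A=[\frac12-c_1,\frac12+c_1]$. Divide the bin's $U$-interval in proportion $\alpha_1:1-\alpha_1$, and put $\alpha_k=\alpha_1$ for all $k$.

Let $n_k$ and $x_k$ count the source-$k$ observations in the block and in its first part. The following three facts hold in both cases. Given $V$, the law of $(n_k)_k$ and of the data of the other blocks does not depend on $\sigma_i$ or $\alpha$. Given these and $\alpha$, the $x_k$ are independent with binomial probabilities $\operatorname{bin}(x_k;n_k,\alpha_k)$. Given also $x$, the word is a concatenation of two uniformly random arrangements.

Let $\nu_0,\nu_1$ be the laws of $(\mathcal O,\alpha_1,x)$ under $\sigma_i=0,1$. Further conditioning reduces expected variance, and $p(1-p)\ge\frac12\min(p,1-p)$. Therefore
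$$
E\operatorname{Var}(\sigma_i\mid\mathcal O)\ge\frac14\int\min(d\nu_0,d\nu_1). \tag{7}
$$

Choose a cube $\mathcal V=[v_0,v_1]^K$ with $2a<v_0<v_1<b$, and $c_1\in(0,1/4]$ with $(\frac12-c_1)v_0\ge a$. Under $\sigma_i=1$, the density of $(V,\alpha)$ is $f(\alpha V)f((1-\alpha)V)\prod_kV^k$, with products of vectors taken coordinatewise. It is at least $c$ on $\mathcal V\times\mathcal A^K$. Under $\sigma_i=0$, the density of $(V,\alpha_1)$ is at least $c$ on $\mathcal V\times\mathcal A$. Thus
$$
\int\min(d\nu_0,d\nu_1)\ge c\int_{\mathcal V}\int_{\mathcal A}E\Big[\prod_{k=2}^K\Gamma(n_k,\alpha_1)\,\Big|\,V\Big]\,d\alpha_1\,dV, \tag{8}
$$
where
$$
\Gamma(s,\alpha_1)=\sum_{x=0}^s\min\Big\{\operatorname{bin}(x;s,\alpha_1),\ \int_{\mathcal A}\operatorname{bin}(x;s,\alpha)\,d\alpha\Big\}.
$$

Let $s$ be large, $|\alpha_1-\frac12|\le c_1/2$ and $|x-s\alpha_1|\le\frac14\sqrt{s\log s}$. The Kullback–Leibler divergence of Bernoulli$(x/s)$ from Bernoulli$(\alpha_1)$ is at most $8(x/s-\alpha_1)^2$. Stirling's formula therefore gives
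$$
\operatorname{bin}(x;s,\alpha_1)\ge cs^{-1/2}e^{-8(x-s\alpha_1)^2/s}\ge c/s .
$$
By Chebyshev's inequality,
$$
\int_{\mathcal A}\operatorname{bin}(x;s,\alpha)\,d\alpha=\frac{P(\operatorname{Beta}(x+1,s-x+1)\in\mathcal A)}{s+1}\ge c/s .
$$
Summing over these $x$ gives $\Gamma(s,\alpha_1)\ge c\sqrt{\log s/s}$.

Given $V$, all $n_k$ lie in $[cr,Cr]$ with probability at least $1/2$. Hence (8) is at least $c\epsilon^{K-1}$. Together with (6) and (7), this proves the theorem. ∎

**Proof of Remark 4.** Use the same prior. If only $Y$ is observed, the law of the data depends on the coins and weights only through $V_1,\dots,V_{2d}$. Given these sums, the coins are independent. The two possible densities of $V_i$ are both bounded below on $\mathcal V$. The arguments for (6) and (7) then give the lower bound $c/m$. ∎

## C Proof of Theorem 3

Put $\chi=v\bar m\,m^{4/(K-1)}\log n/n$. By enlarging $C_\alpha$, we may assume that $n\ge8/\alpha$ and that $\chi$ is below a small constant. Then $r/\log n$ exceeds a large constant. By Chernoff's bound, $\min_jN_j\ge cr$ with probability at least $1-1/n$.

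**Accuracy of the fit.** Condition on the weights. First suppose that each of the $N$ observations picks its source independently and uniformly. Given the observations $D_i$, the labels are then independent with means $\pi(D_i)$. Stack the labels and their means into $z,\pi\in\mathbb R^{NK}$, and put $\xi=z-\pi$.

By Sauer's lemma, $\mathcal B$ picks out at most $(N+1)^v$ subsets of the sample. So there are at most $\bar m(N+1)^{v\bar m}$ admissible partitions with at most $\bar m$ groups. For each, consider the span of $\pi$ and the arrays that are constant on groups. Its dimension is at most $K\bar m+1$. By Hoeffding's inequality on a $\frac12$-net of its unit sphere, the projection of $\xi$ onto it has squared norm above $\Lambda$ with probability at most $5^{K\bar m+1}e^{-c\Lambda}$. For large $C_0$, the union of these events has probability at most $(N+1)^{-K}/n$.

The actual sampling scheme is obtained by conditioning on each source being picked $n$ times. This is the most likely count vector, so it has probability at least $(N+1)^{-K}$. Thus, under the actual scheme, all these projections have squared norm at most $\Lambda$ with probability at least $1-1/n$.

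On this event, every array $y$ that is constant on the groups of such a partition satisfies
$$
\|z-y\|^2-\|\xi\|^2\ge\|y-\pi\|^2-2\sqrt\Lambda\,\|y-\pi\|\ge\max\Big\{-\Lambda,\ \tfrac12\|y-\pi\|^2-2\Lambda\Big\}.
$$
The true bins give an admissible partition, so
$$
\mathrm{RSS}(\bar m)\le\mathrm{RSS}(m)\le\|\xi\|^2\le\mathrm{RSS}(\bar m)+\Lambda .
$$
Hence $\hat m\le m$ and $\mathrm{RSS}(\hat m)\le\|\xi\|^2+\Lambda$. The fitted group means therefore satisfy
$$
\sum_i\|\hat\pi_i-\pi(D_i)\|^2\le6\Lambda. \tag{9}
$$
The proof of (9) did not use the equality of the bin probabilities.

**Matching groups to bins.** By Lemma 1 and a union bound, with probability at least $1-\alpha/4$,
$$
\min_{i\ne j}\|\pi_i-\pi_j\|\ge d_*:=c(\alpha/m^2)^{1/(K-1)} .
$$
Assign each group to the bin whose $\pi_j$ is nearest to its mean label. Call an observation *misassigned* if its group is not assigned to its own bin. Each such observation contributes at least $d_*^2/4$ to (9). Their number $e$ is thus at most $C_\alpha n\chi$.

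Let $u$ be the number of bins that receive no group. Then $u\le e/(cr)$. Since $\hat m\le m$, at most $u$ bins receive several groups. So at least $m-2u$ bins receive exactly one group $G_j$. Identify each bin with the observations in it. Every element of $G_j\triangle B_j$ is misassigned, so $\sum_j|G_j\triangle B_j|\le2e$ over these bins.

Consider the oracle distribution that spreads mass $1/m$ evenly over each true bin. On $G_j\cap B_j$, it shares with our estimator a mass of at least
$$
\frac1m\,\frac{|G_j\cap B_j|}{|G_j\cup B_j|}\ge\frac1m\Big(1-\frac{|G_j\triangle B_j|}{N_j}\Big).
$$
Their total variation distance is therefore at most $2u/m+2e/(cmr)\le C_\alpha\chi$. Given the counts, the oracle mean of $\phi$ is unbiased, with variance at most $m^{-2}\sum_jN_j^{-1}\le C/n$. Chebyshev's inequality completes the proof. ∎

## D Proof of Theorem 4

The claim about group means follows from (9). Center $\phi$, so that $\sum_jp_j\bar\phi_j=0$, and divide the numerator and denominator of $\hat{\mathbb E}^g[\phi]$ by $n$. Since $g$ is Lipschitz, replacing $\hat\pi_i$ by $\pi(D_i)$ changes each by $o_P(m^{-1/2})$.

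Given the weights, the resulting numerator has variance $O(1/n)=o(1/m)$. By homogeneity of $g$, its conditional mean is $\Phi(\bar W)$, where
$$
\bar W=\sum_jp_jW_j,\qquad \Phi(t)=\sum_jp_j\bar\phi_j\,g(W_j/t),
$$
and division is coordinatewise. We have $\bar W-\mu=O_P(m^{-1/2})$.

On $[a,b]^K$, the function $\Phi$ has a deterministic Lipschitz constant that does not depend on $m$. For fixed $t$, the difference $\Phi(t)-\Phi(\mu)$ has mean zero and variance $O(\|t-\mu\|^2/m)$. Cover the ball $\|t-\mu\|\le Lm^{-1/2}$ by a $\delta m^{-1/2}$-net whose size does not depend on $m$. On this ball,
$$
\sup_t|\Phi(t)-\Phi(\mu)|\le O_P(1/m)+O(\delta m^{-1/2}).
$$
Since $L$ and $\delta$ are arbitrary, $\Phi(\bar W)=\Phi(\mu)+o_P(m^{-1/2})$.

The variable $\Phi(\mu)$ is a sum of independent terms of size $O(1/m)$. It has mean zero and variance $s_m^2\operatorname{Var}(g(\tilde W))$, so Lindeberg's theorem applies to $\Phi(\mu)/s_m$. The denominator equals $\sum_jp_jg(W_j/\bar W)+o_P(1)$, which tends in probability to $E[g(\tilde W)]$. This proves the CLT.

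Finally, $g(\tilde W)=Rg(\Theta)$. By Cauchy–Schwarz,
$$
E[Rg(\Theta)]^2\le E\Big[\frac{E[R\mid\Theta]^2}{E[R^2\mid\Theta]}\Big]\,E[R^2g(\Theta)^2],
$$
with equality for $g(\Theta)=E[R\mid\Theta]/E[R^2\mid\Theta]$. This function is bounded, so it is a limit of Lipschitz functions in $L^2$ of the law of $\Theta$. Since $R$ is bounded, $\Sigma(g)$ converges along such a sequence. This gives the stated infimum. ∎
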